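# Balanced diffusion maps and Perelman's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion map turns a data set into another data set, so it can be applied repeatedly. We introduce a normalization for which this iteration has an exact Lyapunov function, and we show that this function is a spectral version of Perelman's $\lambda$-entropy. On a finite set, for every positive Markov matrix and every diffusion time, the entropy is monotone and the iteration converges to a fixed point. On a closed connected Riemannian manifold, the normalization exists for small diffusion time $s$. The iterates then follow the Ricci flow, up to diffeomorphisms and an error $O(s)$, on any compact time interval where the flow is smooth. The entropy is monotone at each of these steps, with no error term, and its value and rate of increase converge to Perelman's. For dense samples of a submanifold and suitable bandwidths, the finite entropy and the first embedding converge to their continuous counterparts, whatever the positive continuous sampling density.

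*Keywords:* Diffusion maps; Heat kernel embedding; Ricci flow; Perelman's entropy; Von Neumann entropy; Manifold learning

## 1. Introduction

Spectral embeddings are usually regarded as ways of representing a data set. They also modify it, since the output is a new cloud of points with its own neighborhoods and distances. The diffusion maps of Coifman and Lafon [1] make this explicit by attaching one geometry to each diffusion time. It is natural to ask in what sense the new geometry is simpler than the old one, and whether some quantity always improves.

Two further ideas from [1] lead to an answer. The first is that a kernel can be renormalized to remove the influence of the sampling density. The second, described there as a Heisenberg principle, relates the number of significant eigenfunctions to the number of diffusion bumps needed to cover the data.

On a manifold, a rescaled diffusion map is an isometry to leading order. For this reason Berry and Harlim [2] modify the kernel before iterating it. The next order involves curvature: Bérard, Besson and Gallot [3] showed that the heat kernel embedding into the unit sphere changes the metric by a multiple of the Ricci tensor. Gigli and Mantegazza [4] found a related deformation, tangent to the Ricci flow, using optimal transport. Carfora [5] studied its weighted version and its relation to Perelman's functional.

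For the Ricci flow itself, the improving quantity was found by Perelman [6]. On a closed connected manifold with scalar curvature $R$, let

$$\lambda(g)=\min\Big\{\int (R+|\nabla f|^2)e^{-f}\,d\mathrm{vol}:\ \int e^{-f}d\mathrm{vol}=1\Big\},$$

and let $f_g$ be the minimizer. After pulling back by the diffeomorphisms generated by $-\nabla f_g$, the Ricci flow becomes

$$\partial_\tau g=-2(\mathrm{Ric}+\nabla^2f_g),\qquad\text{and then}\qquad \frac{d\lambda}{d\tau}=2\int|\mathrm{Ric}+\nabla^2f_g|^2e^{-f_g}d\mathrm{vol}.\tag{1}$$

A scheme that is merely consistent with the flow inherits this monotonicity only up to an error. Discretizations with exact Lyapunov functions are known for Kähler metrics [7,8] and for circle packings on surfaces [9]. We know of no earlier iteration of embeddings that has an exact counterpart of (1) for general Riemannian metrics.

In this paper, we construct one. We measure the number of eigenfunctions by a von Neumann entropy and the number of bumps by a Shannon entropy. Their difference is concave in the embedding and convex in the weights given to the points. After subtracting a Dirichlet energy, its saddle point is a diffusion map, which we call *balanced*. In dimension $d$, the normalized saddle value is

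$$\lambda_s(g)=\frac6s\,\inf_f\ \log\Big[(4\pi s)^{d/2}\,\mathrm{Tr}\,e^{-s\Delta_\nu-f}\Big],\qquad \nu=e^{-f}\mathrm{vol},\quad \int d\nu=1,\tag{2}$$

where $\Delta_\nu$ is the weighted Laplacian. We prove that the balanced embedding never decreases $\lambda_s$, that $\lambda_s\to\lambda$, and that the iterates converge to (1) while that flow is smooth.

Several tools are borrowed. The alternating optimization is in the spirit of [10], and von Neumann entropies of kernel embeddings are studied in [11]. The word "balanced", and the perturbation of a high-order formal solution, follow Donaldson [12]. The use of high-order approximate orbits to reduce convergence to linear stability is due to Strang [13].

Section 2 treats arbitrary finite data sets. Section 3 treats manifolds and contains the main result, Theorem 6. Section 4 connects the two settings. The longer proofs are in the appendices.

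## 2. Balanced diffusion maps

### 2.1. Entropies

For a positive semi-definite operator $\rho$ of trace one, let $S(\rho)=-\mathrm{Tr}\,\rho\log\rho$. We write $D(\cdot\|\cdot)$ for the relative entropy of two measures or of two such operators. Both $S$ and $D$ are lower semicontinuous. We use Pinsker's inequality $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$ and two other standard facts [14].

- *Gibbs' principle.* If $Z=\mathrm{Tr}\,e^{-H}$ and $\mathrm{Tr}\,\rho H$ are finite, then
$$S(\rho)-\mathrm{Tr}\,\rho H=\log Z-D(\rho\|e^{-H}/Z)\le\log Z.\tag{3}$$
- *Monotonicity of relative entropy.* Let $\Psi$ be a continuous map from a compact metric space to the unit sphere of a Hilbert space. Put $\rho_m=\int\Psi\otimes\Psi\,dm$. Then, for probability measures $m$ and $\nu$,
$$D(\rho_m\|\rho_\nu)\le D(m\|\nu).\tag{4}$$

### 2.2. Counting coordinates and counting bumps

Let $X$ be a set of $n$ points, let $P$ be a Markov matrix on $X$ with positive entries, and let $t>0$. Up to rotation, a map $\Psi$ from $X$ to a unit sphere is described by its Gram matrix $K$. These matrices form the compact convex set $\mathcal K$ of positive semi-definite matrices with unit diagonal.

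For a probability vector $m$, also viewed as a diagonal matrix, $\rho_m$ has the same nonzero spectrum as $m^{1/2}Km^{1/2}$. Put $h_x=-\sum_yP_{xy}\log P_{xy}$ and

$$F(P,K,m)=S(m^{1/2}Km^{1/2})+\sum_xm_x(\log m_x+h_x)-t\sum_{x,y}m_xP_{xy}(1-K_{xy}).$$

The first term is the logarithm of the effective number of coordinates used by $\Psi$. The bump $P_x=(P_{xy})_y$ contains about $e^{h_x}$ points, so the second term is minus the logarithm of the number of bumps needed to cover $m$. The last term is a Dirichlet energy.

For a Gaussian kernel on a dense sample, $e^{-h_x}$ is asymptotically proportional to the reciprocal of the density. This is the weight behind the normalization $\alpha=1$ of [1].

**Proposition 1.** *The function $F(P,\cdot,\cdot)$ is concave in $K$, convex in $m$, and has a unique saddle point $(K,m)$. All entries of $K$ and $m$ are positive. There is a function $U$ on $X$ such that $K$ is the Gram matrix of the diffusion map*

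$$\Psi(x)=\big(e^{-\mu_a/2}\varphi_a(x)\big)_a,$$

*where $(\mu_a,\varphi_a)$ are the eigenpairs, orthonormal in $\ell^2(m)$, of $t\big(I-\frac12(P+P^*)\big)+U$. Here $P^*$ is the adjoint in $\ell^2(m)$.*

The proof is in Appendix A. We call $\Psi$ the *balanced diffusion map* of $P$, and we define the *entropy* of $P$ by

$$\Lambda_t(P)=\max_K\min_mF(P,K,m)=\min_m\max_KF(P,K,m).$$

### 2.3. Iterating the embedding

One step of the iteration has two parts.

1. Compute the balanced diffusion map $\Psi$ of $P$.
2. Let $P'$ be the Gaussian random walk on the embedded points:
$$P'_{xy}=\frac{e^{-t|\Psi(x)-\Psi(y)|^2/2}}{\sum_ze^{-t|\Psi(x)-\Psi(z)|^2/2}}.$$

**Theorem 2.** *Let $P$ be a Markov matrix with positive entries and let $t>0$. If $(K',m')$ is the saddle point of $P'$, then*

$$\Lambda_t(P')\ge\Lambda_t(P)+\sum_xm'_x\,D(P_x\|P'_x).\tag{5}$$

*In particular, the entropy increases strictly unless $P'=P$. The sequence of iterates converges to a fixed point.*

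**Proof.** Let $(K,m)$ be the saddle point of $P$. Since $\log P'_{xy}+t(1-K_{xy})$ does not depend on $y$,

$$F(P',K,m')=F(P,K,m')+\sum_xm'_xD(P_x\|P'_x).$$

The saddle property for $P'$ gives $\Lambda_t(P')\ge F(P',K,m')$. The saddle property for $P$ gives $F(P,K,m')\ge\Lambda_t(P)$. This proves (5). Convergence is proved in Appendix A. □

## 3. Balanced diffusions on manifolds

### 3.1. A heat trace with a free weight

Let $(\mathcal M,g)$ be a smooth closed connected manifold of dimension $d$. Laplacians are taken positive semi-definite. A *weight* is a probability measure $\nu=e^{-f}\mathrm{vol}$ with $f$ smooth. For $s>0$, let

$$\Delta_\nu=\Delta+\langle\nabla f,\nabla\cdot\rangle,\qquad H=s\Delta_\nu+f,\qquad Z(g,\nu)=\mathrm{Tr}\,e^{-H}.$$

Let $(\mu_a,\varphi_a)$ be the eigenpairs of $H$, orthonormal in $L^2(\nu)$. Put

$$\Phi=(e^{-\mu_a/2}\varphi_a)_a,\qquad N=|\Phi|^2,\qquad\Psi=\Phi/|\Phi|.$$

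We have $Z=\int N\,d\nu$. The map $\Psi$ is an immersion, because the eigenfunctions span a dense subspace of $C^1(\mathcal M)$.

We call $\nu$ *balanced* if $N$ is constant, that is, if the diffusion map $\Phi$ already takes its values in a sphere. In that case we define

$$T_sg=2s\,\langle d\Psi,d\Psi\rangle,$$

the metric induced by $\sqrt{2s}\,\Psi$. The entropy $\lambda_s(g)$ is defined by (2).

The continuous version of $F$ is

$$F_g(\Psi,m)=S(\rho_m)+D(m\|\mathrm{vol}_g)-s\int|\nabla\Psi|_g^2\,dm.$$

Apply (3) to the operator on $L^2(m)$ with kernel $\langle\Psi(x),\Psi(y)\rangle$. For every metric, every weight $m$ and every smooth sphere-valued $\Psi$, this gives

$$F_g(\Psi,m)\le\log Z(g,m).\tag{6}$$

**Lemma 3.** *Let $\Psi$ be constructed from $(g,\nu)$ as above, and let $\bar\nu=N\nu/Z$. For every probability measure $m$ with $D(m\|\mathrm{vol})<\infty$,*

$$F_g(\Psi,m)=\int\Big(\log N+s\frac{\Delta_\nu\sqrt N}{\sqrt N}\Big)dm+\mathcal D(m),$$

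*where $\mathcal D(m)=D(m\|\bar\nu)-D(\rho_m\|\rho_{\bar\nu})\ge0$.*

**Proof.** Orthonormality gives $\rho_{\bar\nu}=\mathrm{diag}(e^{-\mu_a})/Z$. Hence

$$S(\rho_m)=\int\sum_a\mu_a\Psi_a^2\,dm+\log Z-D(\rho_m\|\rho_{\bar\nu}).$$

Also, $D(m\|\mathrm{vol})=D(m\|\bar\nu)+\int(\log N-f-\log Z)\,dm$. Finally, substituting $\Phi=\sqrt N\,\Psi$ in $\langle\Phi,H\Phi\rangle$ gives

$$\sum_a\mu_a\Psi_a^2=f+s|\nabla\Psi|^2+s\,\Delta_\nu\sqrt N/\sqrt N.$$

These three identities give the formula. The sign of $\mathcal D$ is (4). □

### 3.2. Monotonicity at a fixed scale

For two metrics $g$ and $g'$, put

$$\beta(g,g')=\tfrac12\big(\mathrm{tr}(g^{-1}g')-d-\log\det(g^{-1}g')\big).$$

This function is nonnegative and vanishes only where $g'=g$.

**Theorem 4.** *Let $s>0$, and suppose that $g$ has a balanced weight $\nu$. Then $\nu$ is the only balanced weight and the only minimizer in (2), and*

$$\lambda_s(T_sg)\ge\lambda_s(g).$$

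*If $T_sg$ has a balanced weight $\nu'$, the difference is at least $\frac6s\int\beta(g,T_sg)\,d\nu'$.*

**Proof.** Here $N=Z$ and $\bar\nu=\nu$. By (6) and Lemma 3, every weight $m$ satisfies

$$\log Z(g,m)\ge F_g(\Psi,m)=\log Z(g,\nu)+\mathcal D(m).\tag{7}$$

Lemma 10 below shows that $\mathcal D(m)>0$ for $m\ne\nu$. This proves both uniqueness statements.

Now let $g'=T_sg$. We have $s|\nabla\Psi|_g^2=\frac12\mathrm{tr}(g^{-1}g')$ and $s|\nabla\Psi|^2_{g'}=\frac d2$. Therefore

$$\log Z(g',m)\ge F_{g'}(\Psi,m)=F_g(\Psi,m)+\int\beta(g,g')\,dm\ge\log Z(g,\nu)+\int\beta(g,g')\,dm.$$

Take the infimum over $m$, or take $m=\nu'$. □

No smallness of $s$ is used. For example, on a compact homogeneous space the uniform weight is balanced for every $s$. The theorem then says that the spherical heat kernel embedding never decreases the on-diagonal heat kernel at time $s$.

### 3.3. Small scales: Perelman's entropy and the Ricci flow

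**Theorem 5.** *Every smooth metric $g$ on $\mathcal M$ has a balanced weight $\nu=e^{-f}\mathrm{vol}$ for all sufficiently small $s$. As $s\to0$, in every $C^k$ norm,*

$$\lambda_s(g)=\lambda(g)+O(s),\qquad f=f_g+O(s),\qquad T_sg=g-\frac s3(\mathrm{Ric}+\nabla^2f_g)+O(s^2).$$

*For these $s$, the embedding is exactly a gradient step:*

$$\lambda_s'(g)\,h=\frac3s\int\langle h,T_sg-g\rangle\,d\nu.\tag{8}$$

Thus one embedding corresponds to a time step $s/6$ of the flow (1). Our main result controls a number of embeddings of order $1/s$.

**Theorem 6.** *Let $g(\tau)$, $0\le\tau\le\tau_0$, be a smooth solution of the flow (1) on a closed connected manifold. For small $s$, the iterates*

$$g_0=g(0),\qquad g_{j+1}=T_sg_j$$

*are defined and smooth as long as $\tau_j=js/6\le\tau_0$. Uniformly in this range:*

1. *$\|g_j-g(\tau_j)\|_{C^k}=O(s)$ for every $k$;*
2. *$\lambda_s(g_{j+1})\ge\lambda_s(g_j)$, with equality only if $g_{j+1}=g_j$;*
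3. *$\lambda_s(g_j)=\lambda(g(\tau_j))+O(s)$, and*
$$\frac{\lambda_s(g_{j+1})-\lambda_s(g_j)}{s/6}=2\int|\mathrm{Ric}+\nabla^2f_g|^2e^{-f_g}d\mathrm{vol}\,\Big|_{g=g(\tau_j)}+O(s).$$

Theorem 5 is proved in Appendix B and Theorem 6 in Appendix C. The entropy also supplies the stability of the scheme. By (8), the linearized step is essentially a Hessian, and entropy inequalities bound this Hessian from both sides.

## 4. Samples of a manifold

Let $\mathcal M$ be a smooth closed connected submanifold of a Euclidean space, with the induced metric $g$. Let $q$ be a positive continuous probability density on $\mathcal M$, and let $X_n\subset\mathcal M$ have $n$ points.

We assume that $\mathcal M$ has a measurable partition $(V_x)_{x\in X_n}$ with $\int_{V_x}q=1/n$ and $V_x\subset B(x,\delta_n)$. We choose bandwidths $\varepsilon=\varepsilon_n$ such that

$$\delta_n^2/\varepsilon_n\to0,\qquad\varepsilon_n\log n\to0.\tag{9}$$

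For independent samples with $d\ge2$ and $q$ Lipschitz, one can almost surely take $\delta_n=O(n^{-1/d}(\log n)^{3/4})$ [15, Theorem 2]. Then $\varepsilon_n=n^{-a}$ is admissible for $0<a<2/d$.

**Theorem 7.** *Assume (9), and fix $s>0$ for which $g$ has a balanced weight $\nu$, with diffusion map $\Psi$. Let $P$ be the Markov matrix on $X_n$ with $P_{xy}\propto e^{-|x-y|^2/4\varepsilon}$. Let $t=s/\varepsilon$, and let $(K,m)$ be the saddle point of $P$. As $n\to\infty$,*

$$\frac6s\Big(\Lambda_t(P)+\frac d2\log\frac te\Big)\to\lambda_s(g),\qquad\sum_x|m_x-\nu(V_x)|\to0,$$

$$\frac1{n^2}\sum_{x,y}\big|K_{xy}-\langle\Psi(x),\Psi(y)\rangle\big|^2\to0.$$

The proof is in Appendix D. The limiting entropy, weight and embedding do not depend on $q$. Letting $s\to0$ afterwards recovers Perelman's entropy and its minimizer from the Markov matrix of the data.

## 5. Conclusion

We have shown that a balanced diffusion map never decreases an explicit entropy, on finite data sets and on manifolds. On finite sets this forces the iteration to converge. On manifolds it gives a convergent discretization of the Ricci flow, in every dimension, for which Perelman's monotonicity holds exactly at each step. That monotonicity follows from Gibbs' principle, the monotonicity of relative entropy, and the inequality $\log x\le x-1$.

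Two questions remain open here. We have not proved that a general manifold has a balanced weight when $s$ is large, so Theorem 6 does not pass through singularities. Also, Theorem 7 concerns a single embedding. We do not claim that the finite iteration at a fixed bandwidth follows the flow for many steps.

## Appendix A. The finite saddle point

**Lemma 8.** *For $K\in\mathcal K$, the function $\phi(m)=S(m^{1/2}Km^{1/2})+\sum_x m_x\log m_x$ is convex. More precisely,*

$$\phi\Big(\frac{m+\tilde m}2\Big)\le\frac{\phi(m)+\phi(\tilde m)}2-\frac1{32}\Big(\sum_{x,y}|K_{xy}|\,|m_x\tilde m_y-\tilde m_xm_y|\Big)^2.\tag{A.1}$$

**Proof.** By continuity we may assume that $K$ is positive definite and the weights are positive. Let $p_a$ be the eigenvalues of $\rho=m^{1/2}Km^{1/2}$. Vary $m$ in the direction $(v_xm_x)_x$, and let $v_{ab}$ be the entries of $\mathrm{diag}(v)$ in an eigenbasis of $\rho$.

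The matrix $K^{1/2}mK^{1/2}$ has the same spectrum as $\rho$ and is linear in $m$. In its corresponding eigenbasis, its variation has entries $\sqrt{p_ap_b}\,v_{ab}$. Since $\sum_x m_xv_x^2=\sum_{a,b}p_av_{ab}^2$, we obtain

$$\phi''=\sum_{a,b}v_{ab}^2\Big(\frac{p_a+p_b}2-p_ap_b\frac{\log p_a-\log p_b}{p_a-p_b}\Big).$$

The logarithmic mean dominates the geometric mean, and $(\sqrt{p_a}+\sqrt{p_b})^2\le2$ for $a\ne b$. Hence

$$\phi''\ge\frac12\sum_{a,b}v_{ab}^2(\sqrt{p_a}-\sqrt{p_b})^2\ge\frac14\sum_{a,b}v_{ab}^2(p_a-p_b)^2=\frac14\sum_{x,y}K_{xy}^2m_xm_y(v_x-v_y)^2.\tag{A.2}$$

Along the segment between two weights, the product $m_xm_y(v_x-v_y)$ is constant. Its absolute value is the cross difference appearing in (A.1). Cauchy–Schwarz and integration along the segment now give (A.1). □

**Proof of Proposition 1.** The function $F$ is continuous, concave in $K$, and convex in $m$. The minimax theorem gives a saddle point $(K,m)$. Let $X_0$ be the support of $m$, and let $\Psi$ have Gram matrix $K$.

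The restriction of $K$ to $X_0$ is positive definite. Otherwise, replacing $K$ by $(1-\theta)K+\theta I$ would raise $S$ by at least $c\theta\log(1/\theta)$ and change the other terms by $O(\theta)$.

Suppose that $m_z=0$. Then $F$ depends on $\Psi(z)$ only through

$$t\Big\langle\Psi(z),\sum_{x\in X_0}m_xP_{xz}\Psi(x)\Big\rangle.$$

The sum is nonzero by linear independence. Maximality therefore places $\Psi(z)$ in the span of $\Psi(X_0)$, where $\rho_m$ is invertible. Moving a mass $\theta$ to $z$ then changes $F$ by $\theta\log\theta+O(\theta)$, which is negative for small $\theta$. This contradicts minimality, so $m>0$ and $K$ is positive definite.

The Lagrange condition for the constraints $K_{xx}=1$ says that $K$ is the kernel, with respect to $m$, of

$$\exp\big(-t(I-\tfrac12(P+P^*))-U\big)$$

for some diagonal $U$. The exponent has positive off-diagonal entries, so all $K_{xy}$ are positive. At this saddle point, $F$ is strictly concave in $K$ and, by (A.2), strictly convex in $m$. The set of saddle points is a product set, so uniqueness follows. □

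**Convergence in Theorem 2.** At the saddle point, the Hessian is negative definite in $K$ and positive definite in $m$. The full Hessian is therefore invertible. Thus $K$, $m$ and $\Lambda_t$ are real analytic functions of $P$.

After one step the iterates lie in the compact set $\{P_{xy}\ge e^{-t}/n\}$, on which $m$ is bounded below. For a variation $\dot P$ with zero row sums,

$$\Lambda_t'(P)\dot P=\sum_{x,y}m_x\dot P_{xy}\log(P'_{xy}/P_{xy}).$$

Hence $\|\nabla\Lambda_t(P)\|\le C\|P'-P\|$. With (5) and Pinsker's inequality, this gives

$$\Lambda_t(P')-\Lambda_t(P)\ge c\|P'-P\|^2\ge c'\|\nabla\Lambda_t(P)\|\,\|P'-P\|.$$

A sequence that satisfies these inequalities for an analytic function, and stays in a compact subset of its domain, converges. This is a consequence of the Łojasiewicz inequality [16, Theorem 3.2]. The limit is a fixed point by continuity. □

## Appendix B. Asymptotics and existence of balanced weights

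A family of metrics, or of pairs $(g,f)$, may depend on $s$. We call it *bounded* if $g^{-1}$ and every $C^k$ norm stay bounded as $s\to0$. All estimates are for small $s$ and are uniform on bounded families.

The letter $A$ denotes an exponent that may increase from line to line. It depends only on $d$ and on the norms involved. In particular, it does not depend on the order $L$ of an expansion. Geodesic distance is written $\varrho$, and $k_r$ is the kernel of $e^{-rH}$ with respect to $\nu$.

**Lemma 9.** *For fixed $r\in(0,1]$, the kernel $k_r$ is $O(s^\infty)$ away from the diagonal. Near the diagonal, for every $L$ and in any given $C^l$ norm,*

$$k_r=(4\pi rs)^{-d/2}e^{-\varrho^2/4rs}(\alpha_0+s\alpha_1+\dots+s^L\alpha_L)+O(s^{L-A}),$$

*with $\alpha_j$ smooth and $\alpha_0>0$. Moreover, $(4\pi s)^{d/2}N\sim1+\sum_{j\ge1}s^jb_j$. The $b_j$ are polynomials in the covariant derivatives of $df$ and of the curvature, and*

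$$b_1=\tfrac16(R-2\Delta f-|\nabla f|^2),\qquad2s\langle d\Psi,d\Psi\rangle=g-\tfrac s3(\mathrm{Ric}+\nabla^2f)+O(s^2).\tag{B.1}$$

**Proof.** We adapt the usual parametrix [17, Chapter 2]. Conjugation by $e^{-f/2}$ turns $H$ into $s(\Delta+W)+f$, where $W=\frac14|\nabla f|^2+\frac12\Delta f$. Let $J$ be the volume density in normal coordinates at $x$. Inserting $(4\pi rs)^{-d/2}e^{-\varrho^2/4rs}\sum s^ja_j(r,x,y)$ in the heat equation gives

$$\big(r\partial_r+\varrho\partial_\varrho+\tfrac12\varrho\partial_\varrho\log J+rf\big)a_j=-r(\Delta+W)a_{j-1}.$$

Let $y_\theta$, $0\le\theta\le1$, be the geodesic from $x$ to $y$, and let $\bar f$ be the mean of $f$ along it. The solutions are

$$a_0=J^{-1/2}e^{-r\bar f},\qquad a_j=-ra_0\int_0^1\frac{(\Delta+W)a_{j-1}}{a_0}(\theta r,x,y_\theta)\,d\theta.$$

In particular, $a_j=O(r^j)$. The semigroup is uniformly bounded on each Sobolev space for $r\le1$. Duhamel's formula therefore gives the stated remainder, with $\alpha_j=e^{(f(x)+f(y))/2}a_j$.

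On the diagonal, $-\Delta a_0/a_0=\frac R6+\frac r3\Delta f+\frac{r^2}4|\nabla f|^2$. Integrating over $r\in[0,1]$ and subtracting $W$ gives $b_1$.

Finally, $\langle d\Psi,d\Psi\rangle=d_xd_y\log k_1$ on the diagonal. There, the mixed derivatives of $-\varrho^2/4s$, $-\frac12\log J$ and $-\bar f$ are $g/2s$, $-\mathrm{Ric}/6$ and $-\nabla^2f/6$, respectively. □

**Lemma 10.** *For any $s>0$, if $\int v\,d\bar\nu=0$ and $\|v\|_\infty\le\frac12$, then*

$$\mathcal D((1+v)\bar\nu)\ge\frac1{4Z}\iint k_{1/2}(x,y)^2(v(x)-v(y))^2\,d\nu\,d\nu-C\|v\|_\infty^3.$$

*Consequently, $\mathcal D(m)>0$ for every weight $m\neq\bar\nu$. On bounded families and for small $s$,*

$$\mathcal D((1+v)\bar\nu)\ge cs\|v\|_{L^2}^2-C\|v\|^3_\infty.\tag{B.2}$$

**Proof.** Put $m=(1+v)\bar\nu$ and $\gamma=e^{-H}/Z$, and identify $\ell^2$ with $L^2(\nu)$ through the eigenbasis. Then $\rho_m=\gamma+Y$, where $Y=\gamma^{1/2}v\gamma^{1/2}$.

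Compress all operators to finitely many eigenvectors of $\gamma$, and let $\rho_\theta=\gamma+\theta Y$. The function

$$\theta\mapsto\mathrm{Tr}(\rho_\theta\log\rho_\theta-\rho_\theta\log\gamma-\theta Y)$$

and its first derivative vanish at $0$. Its second derivative is $\int_0^\infty\mathrm{Tr}\,[(\rho_\theta+r)^{-1}Y]^2dr$. This expression is decreasing and homogeneous of degree $-1$ in $\rho_\theta$, and $\rho_\theta\ge(1-\|v\|_\infty)\gamma$. Use the inequality of means from Lemma 8, then remove the compression by lower semicontinuity. This gives

$$D(\rho_m\|\gamma)\le\tfrac12(1-\|v\|_\infty)^{-1}\,\mathrm{Tr}(\gamma^{1/2}v\gamma^{1/2}v).$$

On the other hand, $D(m\|\bar\nu)\ge\frac12\mathrm{Tr}(\gamma v^2)-C\|v\|_\infty^3$. Subtracting gives the first claim.

The function $\mathcal D$ is convex. To see this, apply (4) to each endpoint of a segment and an intermediate point, and average. Since $\mathcal D(\bar\nu)=0$ and $k_{1/2}>0$, strict positivity follows.

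By Lemma 9, $k_{1/2}^2/Z\ge c\,p_{s/4}-O(s^2)$, where $p$ is the heat kernel of $\Delta$. The spectral gap of $\Delta$ gives (B.2). □

We next record the first variation of $Z$. Let $\dot g=h$ and $\dot\nu=w\nu$, with $\int w\,d\nu=0$. Then $\dot f=\frac12\mathrm{tr}\,h-w$. Vary the Rayleigh quotients and use $\frac s2\Delta_\nu(\varphi_a^2)=(\mu_a-f)\varphi_a^2-s|\nabla\varphi_a|^2$. Summing over the spectrum gives

$$(\log Z)^{\cdot}=\frac12\int\langle h,\mathcal A\rangle\,d\nu+\int w\,\mathcal B\,d\nu,\tag{B.3}$$

where

$$\mathcal A=\frac{2s\langle d\Phi,d\Phi\rangle-Ng}Z,\qquad\mathcal B=\frac{(1+\frac s2\Delta_\nu)N}Z-1=\frac{(1-f)N+\langle\Phi,H\Phi\rangle-s|\nabla\Phi|^2}Z-1.$$

Since $\int\mathcal B\,d\nu=0$, the weight is balanced exactly when $\mathcal B$ is constant. In that case $\mathcal B=0$ and $T_sg=g+\mathcal A$.

Write $\mathcal H^k$ for the $L^2$ Sobolev spaces and $\|\cdot\|_k$ for their norms. Near a base pair $(g_*,\nu_*)$, we use coordinates $(g,w)$ with $\nu=(1+w)\nu_*$. We realize $\Phi(x)$, up to a rotation, as

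$$k_{1/2}(x,\cdot)\sqrt{1+w}\in L^2(\nu_*).$$

**Lemma 11.** *Let $k>d/2+3$ be an integer, and let the base pair range over a bounded family. On the ball of radius $s^A$ in complexified $\mathcal H^k$, the maps*

$$(g,w)\mapsto\Phi,\ H\Phi,\ \Psi\in\mathcal H^{k+1}(\mathcal M;L^2),\qquad(g,w)\mapsto\log Z,\ \mathcal A,\ \mathcal B\in\mathcal H^k$$

*are holomorphic and bounded by $s^{-A}$.*

**Proof.** For $0\le j\le k-1$, the operator $H:\mathcal H^{j+2}\to\mathcal H^j$ depends holomorphically on $(g,w)$. Take a contour $-C+re^{\pm i\pi/4}$, $r\ge0$, around the spectrum at the base point. By the spectral theorem and elliptic regularity, the resolvent there has norm at most $s^{-A}$ from $\mathcal H^j$ to $\mathcal H^{j+2}$. A Neumann series extends this bound to a ball whose radius is a power of $s$.

For fixed $r>0$, contour integration now defines $e^{-rH}$ and $He^{-rH}$ as holomorphic, polynomially bounded operators from $\mathcal H^j$ to $\mathcal H^{j+2}$. By composing a fixed number of these, we can factor $e^{-H/2}$ and $He^{-H/2}$ as

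$$L^2\to\mathcal H^{k+1}\hookrightarrow L^2\to\mathcal H^{k+1}.$$

The middle inclusion is Hilbert–Schmidt. This proves the claim for $\Phi$ and $H\Phi$. The other claims follow from the Sobolev product rule, since $N$ stays away from zero on a smaller ball of the same kind. □

The next proposition, together with (B.1) and (B.3), proves Theorem 5 uniformly on bounded families.

**Proposition 12.** *Let $g_*$ range over a bounded family, and let $k>d/2+4$.*

1. *For every $L$ there is a weight $\nu_*=e^{-f_*}\mathrm{vol}$ such that $N=Z(1+O(s^L))$ in every $C^l$ norm. Up to a normalizing constant, $f_*=f_{g_*}+sf_1+\cdots$ is a polynomial in $s$ whose coefficients depend smoothly on $g_*$.*
2. *For $\|g-g_*\|_k\le s^A$, the equation $\mathcal B=0$ has a solution $\nu(g)$ that is holomorphic in $g$ and lies in the ball of Lemma 11. For large $L$, $\|\nu(g_*)-\nu_*\|_k\le s^{L-A}$. If $g$ is real and smooth, then $\nu(g)$ is a balanced weight.*

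**Proof.** *Formal solution.* The Euler–Lagrange equation of $f_{g_*}$ is $b_1=\lambda(g_*)/6$. The linearization of $b_1$ in $f$ is $-\frac13\Delta_\nu$, which is onto modulo constants. We can therefore choose $f_1,f_2,\dots$ successively to make each coefficient of $N$ constant. Adding a constant to $f$ does not change $N$. This proves (1), and also shows that $(4\pi s)^{d/2}Z=1+s\lambda(g_*)/6+O(s^2)$.

*Ellipticity.* Let $\mathcal Lw$ be the derivative of $\mathcal B$ at $(g_*,\nu_*)$ in the direction $w$, projected onto functions of mean zero. Call a term *smoothing* if its $\mathcal H^k$ norm is at most $s^{-A}\|w\|_{k-1}$. Lemma 11, with index $k-1$, gives

$$Z\dot{\mathcal B}=Nw-2s\langle\nabla\Phi,\nabla\dot\Phi\rangle+\text{smoothing}.$$

Differentiate $H\Phi$, using $\dot H=-s\langle\nabla w,\nabla\cdot\rangle-w$. We find that $(1+\Delta)\dot\Phi-\langle\nabla w,\nabla\Phi\rangle$ has $\mathcal H^{k-1}$ norm at most $s^{-A}\|w\|_{k-1}$. Commuting the smooth factor $\nabla\Phi$ past $\nabla(1+\Delta)^{-1}$ gains one derivative. Hence

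$$Z\dot{\mathcal B}=Nw-2s\langle\nabla^i\Phi,\nabla^j\Phi\rangle\,\nabla_i\nabla_j(1+\Delta)^{-1}w+\text{smoothing}.$$

We have $N/Z=1+O(s^L)$ and $2s\langle d\Phi,d\Phi\rangle/Z=g_*+O(s)$. Thus $\mathcal L=2I+O(s)+\text{smoothing}$ on $\mathcal H^k$. It is Fredholm of index zero, and interpolation gives

$$\|w\|_k\le C\|\mathcal Lw\|_k+s^{-A}\|w\|_0.\tag{B.4}$$

*Coercivity.* By (B.3), $\langle w,\mathcal Lw\rangle$ is the second derivative of $\log Z(g_*,(1+\eta w)\nu_*)$ at $\eta=0$. By (6) and Lemma 3,

$$\log Z(g_*,m)\ge\log Z(g_*,\nu_*)-Cs^L+\mathcal D(m).$$

Let $w$ be real and smooth with $\|w\|_k=1$. Add these inequalities for $m=(1\pm\eta w)\nu_*$, with $\eta=s^{L/3}$. Use (B.2) on the right, and Taylor's formula with Lemma 11 on the left. The result is

$$\langle w,\mathcal Lw\rangle\ge cs\|w\|_0^2-s^{L/3-A}.$$

For large $L$, this and (B.4) give $\|\mathcal L^{-1}\|\le s^{-A}$.

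*Exact solution.* At the base point, $\mathcal B=O(s^L)$. Lemma 11 and the contraction principle now give a locally unique holomorphic solution $\nu(g)$ with the stated bounds.

Finally, let $g$ be smooth, and let $\chi_\eta$ be a smooth finite-dimensional family of diffeomorphisms near the identity. Local uniqueness gives $\chi_\eta^*\nu(g)=\nu(\chi_\eta^*g)$. The right side is smooth in $\eta$ with values in $\mathcal H^k$. Taking $\chi_\eta$ to be local translations shows that $\nu(g)$ is smooth. □

Since $k$ is arbitrary, the balanced pairs over a bounded family of metrics again form a bounded family. Moreover, $T_sg$ has a full asymptotic expansion in $s$, whose coefficients depend smoothly on $g$.

## Appendix C. Stability and convergence to the Ricci flow

**Proposition 13.** *Let $g$ range over a bounded family, and let $\nu$ be its balanced weight. Every smooth symmetric tensor $h$ satisfies, in the norm of $L^2(g,\nu)$,*

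$$\|T_s'(g)h\|\le(1+Cs)\|h\|.$$

**Proof.** Put $\ell(g)=\log Z(g,\nu(g))$, and let $w\nu$ be the variation of $\nu(g)$ in the direction $h$. By (B.3), $\ell'(g)h=\frac12\int\langle h,\mathcal A\rangle d\nu$, where $\mathcal A=T_sg-g=O(s)$ in $C^1$. Differentiating once more gives

$$2\ell''(\tilde h,h)=\langle\tilde h,T_s'h-h\rangle+O(s)\|\tilde h\|(\|h\|+\|w\|).\tag{C.1}$$

We bound $\ell''$ from both sides.

*Lower bound.* Keep $\Psi$ fixed, and put $g_\eta=g+\eta h$ and $\nu_\eta=\nu(g_\eta)$. By (6) and (7),

$$\ell(g_\eta)\ge F_{g_\eta}(\Psi,\nu_\eta)=\ell(g)+\mathcal D(\nu_\eta)+\int\Big(\frac\eta2\langle h,\mathcal A\rangle-\frac{\eta^2}2\langle h^2,T_sg\rangle+\frac{\eta^2}4|h|^2\Big)d\nu_\eta+O(\eta^3).$$

The two sides agree to first order in $\eta$. Comparing second-order terms and using (B.2), we get

$$\ell''(h,h)\ge cs\|w\|^2-Cs\|h\|\|w\|-(\tfrac12+Cs)\|h\|^2\ge-(\tfrac12+C's)\|h\|^2.\tag{C.2}$$

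*Upper bound at fixed weight.* Let $Q(h)$ be the second derivative of $\log Z(g+\eta h,\nu)$, with $\nu$ fixed. The first derivative of $H$ is the operator

$$Bu=s\langle h,\nabla^2u\rangle+\tfrac12(\mathrm{tr}\,h)u+s\langle\mathrm{div}_\nu h,\nabla u\rangle.$$

The second derivative $\ddot H$ has quadratic form $\int\big(2s\,h^2(\nabla u,\nabla u)-\frac12|h|^2u^2\big)d\nu$. Second-order perturbation theory gives

$$\ddot Z=\sum_{a,b}B_{ab}^2\,\frac{e^{-\mu_a}-e^{-\mu_b}}{\mu_b-\mu_a}-\mathrm{Tr}(e^{-H}\ddot H).$$

The quotient is at most $\frac12(e^{-\mu_a}+e^{-\mu_b})$, which is the classical bound on the Duhamel two-point function [18]. Since $N=Z$, it follows that

$$Q(h)\le\int|B\Psi|^2d\nu-\int\big(\langle h^2,T_sg\rangle-\tfrac12|h|^2\big)d\nu.$$

In normal coordinates, $\varrho(y,z)^2-|y-z|^2$ vanishes to fourth order at the origin. Lemma 9 therefore gives

$$s\langle\nabla_i\Psi,\nabla_j\Psi\rangle=-s\langle\Psi,\nabla^2_{ij}\Psi\rangle=\tfrac12\delta_{ij}+O(s),\qquad s^2\langle\nabla_i\Psi,\nabla^2_{jk}\Psi\rangle=O(s),$$

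$$s^2\langle\nabla^2_{ij}\Psi,\nabla^2_{kl}\Psi\rangle=\tfrac14(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+O(s).$$

Also $\langle\Psi,\nabla\Psi\rangle=0$. In $|B\Psi|^2$, the leading terms in $(\mathrm{tr}\,h)^2$ cancel, leaving $\frac12|h|^2+O(s)(|h|^2+|\mathrm{div}_\nu h|^2)$. Thus

$$Q(h)\le Cs(\|h\|^2+\|\mathrm{div}_\nu h\|^2).$$

Because $\nu(g)$ is a critical point in the weight, $\ell''(h,h)$ equals $Q(h)$ minus the second derivative of $\log Z$ in the direction $w\nu$. By (7) and (B.2), that derivative is at least $cs\|w\|^2$. Therefore

$$\ell''(h,h)\le Cs(\|h\|^2+\|\mathrm{div}_\nu h\|^2)-cs\|w\|^2.\tag{C.3}$$

*Removing the divergence.* Let $\mathsf DX=\mathsf L_Xg$ be the Lie derivative of the metric. Write

$$h=h^\circ+\mathsf DX,\qquad X=(1+\mathsf D^*\mathsf D)^{-1}\mathsf D^*h.$$

Then $\mathsf D^*h^\circ=X$. Korn's inequality gives $\|X\|_1+\|h^\circ\|+\|\mathrm{div}_\nu h^\circ\|\le C\|h\|$.

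The function $\ell$ is invariant under diffeomorphisms. Differentiating this invariance and integrating by parts gives

$$\ell''(\mathsf L_Xg,\tilde h)=-\ell'(g)\,\mathsf L_X\tilde h=O(s)\|X\|_1\|\tilde h\|.$$

The variation of the weight in the direction $\mathsf L_Xg$ is $(\mathrm{div}_\nu X)\nu$. Applying (C.3) to $h^\circ$, we conclude that

$$\ell''(h,h)\le Cs\|h\|^2-cs\|w\|^2.\tag{C.4}$$

*Conclusion.* Let $\mathcal N$ be the symmetric operator of the form $C_1s\|h\|^2-2\ell''(h,h)$, with $C_1$ large. By (C.2) and (C.4), $0\le\mathcal N\le\frac32$ and $\langle h,\mathcal Nh\rangle\ge cs\|w\|^2$. Hence

$$\|(I-\mathcal N)h\|^2\le\|h\|^2-\tfrac12cs\|w\|^2.$$

By (C.1), $T_s'h$ differs from $(I-\mathcal N)h$ by at most $Cs(\|h\|+\|w\|)$. On squaring, the negative term absorbs the contributions of $w$. This proves the claim. □

**Proof of Theorem 6.** Fix a large integer $k$, and then a much larger integer $L$.

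*An approximate orbit.* Let $\mathcal Q(g)=-2(\mathrm{Ric}+\nabla^2f_g)$. Its linearization has the form

$$\mathcal Q'(g)h=-\Delta_{\rm Lich}h-\mathsf L_{\nabla f_g}h+\mathsf L_{V(h)}g,$$

where $\Delta_{\rm Lich}$ is the Lichnerowicz Laplacian and $V(h)$ is a vector field depending linearly on $h$.

Along $g(\tau)$, the equation $\partial_\tau h=\mathcal Q'h+\xi$, $h(0)=0$, is solvable for every smooth $\xi$. Following DeTurck [19], first solve

$$\partial_\tau u=-\Delta_{\rm Lich}u-\mathsf L_{\nabla f_g}u+\xi,\qquad\partial_\tau X=V(u),$$

with zero initial data. Then $h=u+\mathsf L_Xg$ is a solution, because $\mathcal Q'(g)\mathsf L_Xg=\mathsf L_X\mathcal Q(g)$.

The map $T_s$ has a full expansion beginning with $g+\frac s6\mathcal Q(g)$. Solving one such linear equation at each order, we obtain a polynomial in $s$,

$$G(\tau)=g(\tau)+sg^{(1)}(\tau)+\cdots,\qquad G(0)=g(0),$$

such that $G_j=G(\tau_j)$ satisfies $T_sG_j=G_{j+1}+O(s^L)$ in every $C^l$ norm.

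*The linear error equation.* Put $T'_j=T_s'(G_j)$. Suppose that $e_0=0$ and $e_{j+1}=T_j'e_j+r_j$ over some initial range of steps. Over this range, put

$$E_i=\max_j\|e_j\|_i,\qquad r=\max_j\|r_j\|_k.$$

Consecutive metrics and weights differ by $O(s)$, and there are $O(1/s)$ steps. Proposition 13 therefore gives $E_0\le Cr/s$.

To control higher derivatives, differentiate $T_sg=2s\langle d\Psi,d\Psi\rangle$. Using the metric $G_{j+1}$ and its connection, we get

$$T_j'h=\mathsf L_{Y_jh}G_{j+1}+S_jh,\qquad Y_jh=2s\langle\dot\Psi,\nabla\Psi\rangle,\qquad S_jh=-4s\langle\dot\Psi,\nabla^2\Psi\rangle.$$

By Lemma 11 and Proposition 12, $Y_j$ and $S_j$ map $\mathcal H^i$ to $\mathcal H^{i+1}$ with norm at most $s^{-A}$, for $i=k-1$ and $i=k$.

Set $X_0=0$, $u_0=0$, $X_{j+1}=Y_je_j$ and $u_{j+1}=S_je_j+r_j$. Then $e_j=u_j+\mathsf L_{X_j}G_j$, with

$$\|u_j\|_k+\|X_j\|_k\le s^{-A}E_{k-1}+r,\qquad\|X_j\|_{k+1}\le s^{-A}E_k.$$

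Since $T_s$ commutes with diffeomorphisms, $T_j'\mathsf L_XG_j=\mathsf L_X(T_sG_j)$. Consequently,

$$\mathsf L_{X_{j+1}-X_j}G_{j+1}=T_j'u_j-u_{j+1}+r_j+\mathsf L_{X_j}(T_sG_j-G_{j+1}).$$

Apply Korn's inequality $\|X\|_{k+1}\le C(\|\mathsf L_XG\|_k+\|X\|_k)$ to $X_{j+1}-X_j$, and sum over $j$. This gives

$$E_k\le s^{-A}(E_{k-1}+r+s^LE_k).$$

For large $L$ the last term is absorbed. Interpolating $E_{k-1}$ between $E_0$ and $E_k$, we obtain

$$E_k\le s^{-A}r.\tag{C.5}$$

*The nonlinear error.* Put $e_j=g_j-G_j$, and suppose that $\|e_i\|_k\le s^{L/2}$ for all $i\le j$. By Proposition 12, $g_{j+1}$ is defined and smooth. By Cauchy's estimates, the errors satisfy the linear equation above with

$$\|r_i\|_k\le Cs^L+s^{-A}\|e_i\|_k^2.$$

Now (C.5) gives $\|e_{j+1}\|_k\le s^{L-A}$, which is at most $s^{L/2}$ for large $L$. This closes the induction and proves (1). Every iterate has a balanced weight, so Theorem 4 gives (2).

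For (3), Lemma 11 and Proposition 12 give $\lambda_s(g_j)=\lambda_s(G_j)+O(s^{L-A})$. Apply Theorem 5 to the segment from $G_j$ to $G_{j+1}$, and integrate (8) along it. Both $G_{j+1}-G_j$ and $T_sg-g$ equal $-\frac s3(\mathrm{Ric}+\nabla^2f_g)+O(s^2)$ there. The increment of $\lambda_s$ is therefore

$$\frac s3\int|\mathrm{Ric}+\nabla^2f_g|^2e^{-f_g}d\mathrm{vol}+O(s^2),$$

which gives (3). □

## Appendix D. Proof of Theorem 7

Put $F_n=F(P,\cdot,\cdot)-\frac d2\log(4\pi e\varepsilon)$, and let $\Lambda_n$ be its saddle value. The first assertion of the theorem is that $\Lambda_n\to\log Z$. We test the saddle problem with

$$K^\circ_{xy}=\langle\Psi(x),\Psi(y)\rangle,\qquad m^\circ_x=\nu(V_x).$$

Since $\delta_n=o(\sqrt\varepsilon)$, the kernel sums are Riemann sums for Gaussian integrals on the tangent space. Uniformly in $x$,

$$\sum_ye^{-|x-y|^2/4\varepsilon}=(1+o(1))\frac{(4\pi\varepsilon)^{d/2}}{\mathrm{vol}\,V_x},\qquad h_x=\log\frac{(4\pi e\varepsilon)^{d/2}}{\mathrm{vol}\,V_x}+o(1),$$

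$$t\sum_yP_{xy}(1-K^\circ_{xy})=s|\nabla\Psi(x)|^2+o(1).$$

*Lower bound.* Take any sequence of probability vectors, and spread the mass of each $x$ uniformly over $V_x$. Along a subsequence, these measures converge weakly to some $m_\infty$. The corresponding operators $\sum_x m_x\Psi(x)\otimes\Psi(x)$ converge to $\rho_{m_\infty}$ in trace norm.

By lower semicontinuity of both entropies, the lower limit of $F_n(K^\circ,\cdot)$ along this subsequence is at least $F_g(\Psi,m_\infty)$. By Lemma 3, this is at least $\log Z$. Thus

$$\min_{\tilde m}F_n(K^\circ,\tilde m)\ge\log Z-o(1).\tag{D.1}$$

*Upper bound.* Let $H_n$ be the operator on $\ell^2(m^\circ)$ with quadratic form

$$\mathcal E_n(u)+\sum_xm^\circ_xf(x)u_x^2,\qquad\mathcal E_n(u)=\frac t2\sum_{x,y}m^\circ_xP_{xy}(u_x-u_y)^2.$$

Put $Z_n=\mathrm{Tr}\,e^{-H_n}$ and $\gamma_n=e^{-H_n}/Z_n$. By (3), uniformly in $\tilde K\in\mathcal K$,

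$$F_n(\tilde K,m^\circ)=\log Z_n-D\big((m^\circ)^{1/2}\tilde K(m^\circ)^{1/2}\,\|\,\gamma_n\big)+o(1).\tag{D.2}$$

We claim that $\limsup Z_n\le Z$. Fix a small $\eta>0$ and put $\varepsilon'=\varepsilon/(1+\eta)$. For $\xi\in V_x$ and $\zeta\in V_y$,

$$|x-y|^2\le(1+\eta)\varrho(\xi,\zeta)^2+C_\eta\delta_n^2.$$

The short-time expansion of the heat kernel $p^\nu$ of $\Delta_\nu$, and the continuity of $q$, then give for large $n$

$$P_{xy}/m^\circ_y\ge(1-C\eta)\,p^\nu_{\varepsilon'}(\xi,\zeta)-O(\varepsilon^2).$$

Identify $u\in\ell^2(m^\circ)$ isometrically with the function equal to $u_x$ on $V_x$. Since $1-e^{-z}\ge(1-\eta)\min(z,\eta)$ for $z\ge0$, we obtain

$$\mathcal E_n(u)\ge(1-C\eta)\,s\,\big\langle u,\min(\Delta_\nu,\eta/\varepsilon')u\big\rangle-o(1)\|u\|^2.$$

The truncated operators converge to $\Delta_\nu$ in the norm resolvent sense. By the min–max principle, and after letting $\eta\to0$,

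$$\liminf_n\mu_a(H_n)\ge\mu_a(H)\qquad\text{for every }a.$$

With $\eta$ fixed, the same inequality gives $\mu_a(H_n)\ge c\min(\mu_a(\Delta_\nu),1/\varepsilon)-C$. The tail of the trace beyond index $a_0$ is therefore at most

$$C\sum_{a>a_0}e^{-c\mu_a(\Delta_\nu)}+Cne^{-c/\varepsilon}.$$

The last term tends to zero by (9), and the claim follows. Together with (D.1) and (D.2), it proves that $\Lambda_n\to\log Z$.

*The embedding and the weights.* We have $F_n(K,m^\circ)\ge\Lambda_n$ and $F_n(K^\circ,m^\circ)\ge\log Z-o(1)$. Hence the relative entropy in (D.2) tends to zero for both $K$ and $K^\circ$. By Pinsker's inequality,

$$\sum_{x,y}m^\circ_xm^\circ_y(K_{xy}-K^\circ_{xy})^2\to0.$$

This gives the convergence of the embedding, because $m^\circ_x\ge c/n$.

Similarly, $F_n(K^\circ,m)\le\Lambda_n$ and $F_n(K^\circ,m^\circ)\le\log Z+o(1)$. Applying (D.1) and (A.1) at the midpoint of $m$ and $m^\circ$ gives

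$$\sum_{x,y}K^\circ_{xy}\,|m_xm^\circ_y-m^\circ_xm_y|\to0.$$

The kernel $\langle\Psi(x),\Psi(y)\rangle$ has a positive minimum on $\mathcal M\times\mathcal M$. Summing over $y$ inside the absolute value therefore yields $\sum_x|m_x-m^\circ_x|\to0$. □
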